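# Sharp bounds on the gain from censoring augmentation in regression models for recurrent events with a terminal event

Claude

*Autonomous unpublished manuscript*

## Abstract

Censoring augmentation uses observed event histories to reduce the variance of the Ghosh–Lin estimator. We ask how large the reduction can be when the proportional means model holds and censoring is independent of covariates and outcomes. We impose three moment conditions, which say roughly that predicted differences between patients do not widen with time and that an event does not lower the predicted rate. No censoring augmentation then removes more than a fraction $\kappa/(1+\kappa)$ of the difference between the sandwich variance and the naive Poisson variance. Here $\kappa$ is the largest squared coefficient of variation of the residual follow-up, measured in expected events. The bound is sharp for every censoring distribution, mean shape and level of overdispersion in our setting. For a concave mean, the fraction is at most $1/4$ under uniform accrual without dropout, and at most $1/2$ under any nondecreasing censoring hazard. The same two constants hold in all joint frailty models with constant baseline rates and finite frailty variance, even if the frailties are observed. For stationary processes with arbitrary dependence and no terminal event, we find the exact ceiling from the characteristic function of the follow-up time.

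## 1 Introduction

The marginal mean number of recurrent events is a common target in studies where patients may die, and the model of Ghosh and Lin (2002) is the standard way to regress it on covariates. Its usual estimator relies on inverse probability of censoring weighting (IPCW). It makes no attempt to predict, from a patient's history, the events that censoring has hidden.

The theory for recovering this information is due to Robins and Rotnitzky (1992); see also Bang and Tsiatis (2000) and Tsiatis (2006). It was developed for the marginal mean by Cortese and Scheike (2022) and Baer et al. (2023). Cortese and Scheike (2026) extended it to the Ghosh–Lin model through a dynamic regression on the history. Their simulations gave variance reductions of up to about 12%, little or none when events were rare, and only slightly more when the true frailty was added as a regressor.

A related line of work uses intermediate outcomes to improve estimates of survival and state probabilities. It goes back to Cox (1983) and Fleming et al. (1994), and recent contributions include Mao (2026) and Mukhin et al. (2026). In both lines of work, the gain is expressed through conditional expectations under a given joint law, or evaluated in particular models. This leaves open whether better regressors or a more heterogeneous population could turn 12% into 60%. We know of no earlier sharp bound on the gain for the Ghosh–Lin estimator.

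We give such a bound for a correctly specified mean model with completely independent censoring. Under three moment conditions, it can be computed from the baseline mean, the censoring distribution, and the robust and naive variances. We verify it for static and mean-reverting frailties with independent death, and for frailty-dependent death under monotonicity conditions. The estimator of Cortese and Scheike comes arbitrarily close to the bound, so the constant cannot be improved. We then turn to randomized trials, and finally show what can happen when the conditions fail.

## 2 Notation and regression models

Let $N^*(t)=N^*(t\wedge D)$ count recurrent events on $[0,\tau]$, where $D$ is the time of death, and let $X$ be a bounded covariate vector. We assume throughout that

$$E\{N^*(t)\mid X\}=\mu_0(t)\exp(\beta^TX). \tag{1}$$

Let $\mathcal F_t$ be a filtration, satisfying the usual conditions, that contains $X$ and the history of events and death. It may also contain auxiliary covariates and unobserved frailties. The process $N^*$ has $\mathcal F$-intensity $\lambda(t)$, with $E\int_0^\tau\lambda^2dt<\infty$. The function $S(t)=P(D>t\mid X)$ is positive and absolutely continuous, with $S(0)=1$. The derivative $\mu_0'$ is bounded away from zero and infinity.

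The censoring time $C$ is independent of $\mathcal F_\tau$. It has survival function $G$ and a bounded hazard on $[0,\tau]$, with $G(0)=1$ and $0<G(\tau)<1$. We write $\tilde C=C\wedge\tau$ for the potential follow-up, and $\preceq$ for the positive semidefinite order.

### 2.1 Inference and asymptotic results

In this setting, the limiting covariate average in the Ghosh–Lin equation is the constant $\bar x=E(Xe^{\beta^TX})/E(e^{\beta^TX})$. Put $M(t)=N^*(t)-\mu_0(t)e^{\beta^TX}$ and

$$H(t)=(X-\bar x)\int_t^\tau G\,dM,\qquad \bar H(t)=E\{H(t)\mid D>t\},$$

$$A=E\{(X-\bar x)^{\otimes2}e^{\beta^TX}\}\int_0^\tau G\,d\mu_0 .$$

By a *censoring-augmented estimator* we mean one with influence function

$$A^{-1}\Big[H(0)-\int_0^\tau\{H(t)-\bar H(t)-g(t)\}\frac{dM^C(t)}{G(t)}\Big],$$

where $M^C$ is the censoring martingale and $g$ is $\mathcal F$-predictable and square integrable. The Ghosh–Lin estimator has $g=0$. The dynamic-regression estimator takes $g(t)$ to be the least squares projection of $H(t)$ on centred regressors $e(t)$ among survivors (Cortese and Scheike, 2026, Sections 3 and 4).

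The variance of the bracket is

$$E\{H(0)^{\otimes2}\}+\int_0^\tau E\big[\{H(t)-\bar H(t)-g(t)\}^{\otimes2}I(D>t)\big]\,d\{1/G(t)\}. \tag{2}$$

Let $\Omega$ be its value at $g=0$. Let $\Omega_*$ be its minimum, attained when $g(t)=E\{H(t)\mid\mathcal F_t\}-\bar H(t)$ for almost every $t$. The corresponding asymptotic variances are

$$\Sigma=A^{-1}\Omega A^{-1},\qquad \Sigma_*=A^{-1}\Omega_*A^{-1}.$$

Thus $\Sigma-\Sigma_*$ bounds the gain from every choice of regressors. The naive variance $A^{-1}$ is the value of $\Sigma$ for a Poisson process without deaths.

## 3 A bound on the efficiency from censoring augmentation

A *clock* is a function $B(t)=\int_0^tb(s)\,ds$, with $b$ bounded away from zero and infinity. It may depend on $X$, but the main choice is $B=\mu_0$. Define

$$\kappa(u)=\frac{\operatorname{Var}\{B(\tilde C)\mid C>u,X\}}{[E\{B(\tilde C)-B(u)\mid C>u,X\}]^2},$$

and let $\kappa$ be its supremum over $u\in[0,\tau)$ and the values of $X$. The residual follow-up takes its largest value with probability at least $G(\tau)$, so $1+\kappa\le1/G(\tau)$.

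With $\Gamma(t)=\int_t^\tau G\,dB$, define the *current rate* and the *predicted rate* by

$$r(t)=\frac{\lambda(t)}{b(t)},\qquad p(t)=\frac1{\Gamma(t)}\int_t^\tau E\{r(s)\mid\mathcal F_t\}\,G(s)\,dB(s).$$

The predicted rate is a weighted average over the remaining follow-up, with zero counted after death. We use its right-continuous version. The conditions are as follows, with the first two required for almost every $t$.

- **(C1)** $E\{r(t)-p(t)\mid X\}\ge0$.
- **(C2)** $\operatorname{Cov}\{r(t)-p(t),\,p(t)\mid D>t,X\}\ge0$.
- **(C3)** $E\big[\int_0^\tau\Gamma(t)\{p(t)-p(t-)\}\,dN^*(t)\mid X\big]\ge0$.

Condition (C1) holds automatically when $B=\mu_0$. Condition (C2) holds if, among patients alive at $t$, the prediction $p(t)$ has no larger covariance with later rates than with the current rate. Condition (C3) says that, on average, an event does not lower the predicted rate.

**Theorem 1.** *In the setting of Section 2, suppose that (C1)–(C3) hold for a clock $B$. Then*

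$$\Sigma-\Sigma_*\ \preceq\ \frac{\kappa}{1+\kappa}\,\big(\Sigma-A^{-1}\big). \tag{3}$$

The proof is in Appendix A. It divides the extra-Poisson variance of the optimal estimator according to the time $u$ at which information arrives. It then shows that omitting the augmentation costs at most $\kappa(u)$ times each part.

**Remark:** Let $\rho$ be the ratio of the sandwich variance to the naive variance for one coefficient. By (3), the relative variance reduction for that coefficient is at most

$$\frac{\kappa}{1+\kappa}\Big(1-\frac1\rho\Big). \tag{4}$$

A large gain therefore needs both variable follow-up and overdispersion.

### 3.1 Augmentation based on random effects models

Suppose that $\lambda(t)=I(D\ge t)\,Z\,\alpha_1(t\mid X)$, where the frailty $Z\ge0$ has mean one given $X$ and finite variance. Its distribution is otherwise arbitrary. The function $\alpha_1$ is bounded away from zero and infinity, and events do not coincide with death. All hazards refer to $\mathcal F$, which contains the frailties. They may depend on $X$ in any way compatible with (1).

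**Case (a): independent death.** The death hazard $\alpha_d(t\mid X)$ is arbitrary. The frailty may be a process $Z(t-)$ satisfying

$$dZ(t)=-\eta(t)\{Z(t)-1\}\,dt+dW(t).$$

Here $\eta\ge0$ is bounded and deterministic. The square-integrable martingale $W$ does not jump at death and does not jump downwards at an event. Constant $Z$ gives Models 0 and 1 of Cortese and Scheike (2026), with $Z=1$ in Model 0. Other examples are square-root diffusion frailties and stationary Hawkes processes with exponential kernels.

**Case (b): shared frailty.** The frailty $Z$ is $\mathcal F_0$-measurable and the death hazard is $Z\alpha_d(t\mid X)$ with $\alpha_d>0$, as in their Model 2. The function $G\alpha_1/\alpha_d$ is nonincreasing in $t$.

**Case (c): arbitrarily dependent frailties.** The frailty $Z$ and the entire death hazard $\lambda_d(\cdot)$ are $\mathcal F_0$-measurable, with any joint distribution. The ratio $\lambda_d/\alpha_1$ is nonincreasing in $t$. For the clock $B=\int\alpha_1dt$, the mean residual follow-up $\Gamma/G$ is nonincreasing.

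**Theorem 2.** *In the setting of Section 2, inequality (3) holds in Cases (a) and (b) with $B=\mu_0$, and in Case (c) with $B=\int\alpha_1dt$.*

Appendix B gives the proof. Since $\mathcal F$ contains the frailties, the theorem also bounds the oracle estimator that augments on them. Case (c) needs a separate argument, because a patient with a high current rate may have a low predicted rate owing to early death. Condition (C2) can then fail.

### 3.2 Sharpness for dynamic-regression augmentation

Let $X=\pm1$ with equal probabilities, independently of everything else, so that $\beta=0$. Take a constant frailty with variance $\theta$, independent death, $\alpha_1=\mu_0'/S$ and $B=\mu_0$. Then $A=\Gamma(0)$, and Appendix C shows that

$$\Omega_*-A=\theta\,\Gamma(0)^2+(1+\theta)\int_0^\tau\frac{\Gamma^2}{G}\,d(1/S),\qquad 
\Omega-\Omega_*=\int_0^\tau\Gamma^2\,\frac{\theta+(1-S)^2}{S}\,d(1/G). \tag{5}$$

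**Theorem 3.** *Fix $G$ as in Section 2, a clock $B$ not depending on $X$, and $\rho>1$. There is a sequence of these models, with $\theta=0$, $\mu_0$ proportional to $B$ and $\Omega/A=\rho$, along which the relative variance reduction from dynamic regression on $e(t)=X$ converges to (4).*

The sequence concentrates deaths near a time at which $\kappa(u)$ is nearly maximal. When the supremum is attained at $u=0$, there is a more familiar extremal case. Without deaths and with $\theta>0$, (5) gives $\Omega-\Omega_*=\kappa(0)(\Omega_*-A)$. The frailty oracle in an ordinary mixed Poisson model then attains (3) exactly.

**Remark:** In this mixed Poisson model, $\operatorname{Var}N^*(t)=\mu_0(1+\theta\mu_0)$ and $\operatorname{Cov}\{\int_t^\tau G\,dN^*,N^*(t)\}=\theta\Gamma\mu_0$. Regression on $e(t)=(X,XN^*(t-))$ therefore reduces $\Omega$ by

$$\theta\int_0^\tau\frac{\theta\mu_0(t)}{1+\theta\mu_0(t)}\,\Gamma(t)^2\,d\{1/G(t)\}. \tag{6}$$

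This is the oracle gain discounted by the credibility factor of Bühlmann (1967). As $\mu_0$ is scaled down, the relative gain is of order $(\rho-1)^2$. As it is scaled up, the ratio of (6) to the oracle gain tends to one.

## 4 The randomized clinical trial setting

In a trial, the follow-up distribution is largely fixed by design, so $\kappa$ can be bounded in advance.

**Corollary.** *Suppose that the clock is concave.*

1. *Let entry times have distribution function $(s/t_a)^k$ on $[0,t_a]$, with $k>0$. Suppose that the only censoring is by an analysis at calendar time $t_e\ge t_a$, and that $\tau<t_e$. Then $\kappa/(1+\kappa)\le k/(2k+2)$, which is $1/4$ for uniform accrual.*
2. *If the censoring hazard is nondecreasing, then $\kappa/(1+\kappa)\le1/2$.*

*In both situations $\Gamma/G$ is nonincreasing, as Case (c) requires. Neither constant can be lowered in (3), even for mixed Poisson processes with constant rates.*

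The second part includes uniform accrual combined with exponential dropout. The proof is in Appendix C.

In particular, suppose that (1) holds and each patient has a constant event rate and a constant death hazard. Whatever the joint distribution of these two rates, provided the event rate has finite variance, Case (c) gives

$$\Sigma_*\succeq\tfrac34\Sigma+\tfrac14A^{-1}$$

under uniform accrual without dropout. No censoring augmentation can then shorten an asymptotic confidence interval by more than $1-\sqrt3/2\approx13.4\%$.

**Remark:** A long minimum follow-up can make the gain much smaller. For a mixed Poisson process without deaths, the relevant constant is $\kappa(0)$. With constant rates and follow-up uniform between 3.5 and 5 years, it is about $0.01$.

## 5 Stationary processes with arbitrary dependence

Some restriction such as (C1)–(C3) is needed: for every $G$, there are models in which the relative gain is arbitrarily close to 100% (Appendix D). Stationarity alone restores a ceiling, although a higher one. Let $\chi(\omega)=Ee^{i\omega\tilde C}$ and

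$$\kappa_s=\sup_{\omega\ne0}\frac{1-|\chi(\omega)|^2}{|1-\chi(\omega)|^2}.$$

**Theorem 4.** *In the setting of Section 2, suppose that there is no terminal event and that, given $X$, $N^*$ is the restriction of a second-order stationary point process. Then, for every filtration $\mathcal F$ as in Section 2,*

$$\Sigma-\Sigma_*\preceq\frac{\kappa_s}{1+\kappa_s}\,\Sigma .$$

*For every $G$, the constant is the smallest possible.*

The ratio defining $\kappa_s$ tends to the squared coefficient of variation of $\tilde C$ as $\omega\to0$, which is the constant for a static frailty. Other frequencies correspond to periodic rates whose phase is available for prediction. In the limiting case of follow-up uniform on $[0,\tau]$, the ratio is about $1.26$ at $\omega\tau=7.4$. Periodic dependence can thus give a gain above 55% in a design where (C1)–(C3) allow at most 25%.

## 6 Numerical illustration

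Consider the mixed Poisson model of Section 3.2 with constant rates, in the limiting case of follow-up uniform on $[0,\tau]$. With $x=\theta\mu_0(\tau)$ we have $\rho=1+2x/3$. By (6), regression on the event count gives the relative gain

$$\frac{x^2}{2\rho}\int_0^1\frac{t(1-t)^2}{1+xt}\,dt .$$

Table 1 compares this with the ceiling (4), which the frailty oracle attains here.

| Overdispersion $\rho$ | 1.2 | 2 | 3 | 5 | 11 | $\infty$ |
|---|---|---|---|---|---|---|
| Regression on the event count | 0.3 | 3.0 | 6.1 | 10.2 | 15.5 | 25 |
| Ceiling | 4.2 | 12.5 | 16.7 | 20.0 | 22.7 | 25 |

*Table 1: Asymptotic variance reduction in percent, computed from (4) and (6).*

Cortese and Scheike (2026) simulated exponential censoring with hazards $1/\tau$ and $3/\tau$. For a linear clock, these give $\kappa/(1+\kappa)\approx0.24$ and $0.44$. Their main scenarios do not satisfy (1), so these values serve only as orientation for their results.

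## 7 Discussion

Under the conditions of Theorems 1 and 2, the value of censoring augmentation is limited by the variability of follow-up and by the overdispersion. Greater heterogeneity raises the second factor in (4) towards one, and better prediction moves the estimator towards the bound. Neither changes the first factor for a given clock and censoring distribution. An analyst can therefore bound the benefit of a complex prediction model before fitting it, and a trial designer can bound the saving in sample size.

The results concern asymptotic variances with the Ghosh–Lin full-data estimating function held fixed. They do not limit gains from changing that function, or from covariate adjustment that exploits randomization. We have not treated covariate-dependent censoring or a misspecified mean model. Appendix D shows that the monotonicity of the death hazard cannot simply be dropped from Case (c). The sharp constant for a shared frailty with unrestricted baselines remains open.

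## Appendix

### Appendix A: Proof of the variance bound

**Step 1: reduction to a scalar inequality.** Put $\bar p(t)=E\{p(t)\mid X\}$. By (1),

$$E\{H(t)\mid\mathcal F_t\}=(X-\bar x)\,\Gamma(t)\{p(t)-\bar p(t)\}.$$

Its mean among survivors is $\bar H(t)$, and omitting this centring can only increase the second moment. Hence (2) gives

$$\Omega-\Omega_*\preceq E\{(X-\bar x)^{\otimes2}\Delta\},\qquad \Delta=\int_0^\tau\Gamma^2\,\Phi\,d(1/G), \tag{7}$$

where $\Phi(t)=E[\{p(t)-\bar p(t)\}^2I(D>t)\mid X]$. Equality holds if $\bar H\equiv0$.

Let $m(t)=E(\int_0^\tau G\,dN^*\mid\mathcal F_t)$, a square-integrable martingale that is constant after death. Then $\Omega_*=E\{(X-\bar x)^{\otimes2}v\}$ and $A=E\{(X-\bar x)^{\otimes2}a\}$, where

$$v=\operatorname{Var}\{m(\tau)\mid X\}+\int_0^\tau E[\{m(\tau)-m(t)\}^2\mid X]\,d(1/G),\qquad a=\int_0^\tau G\,E(\lambda\mid X)\,dt .$$

It suffices to prove that

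$$\Delta\le\kappa(v-a). \tag{8}$$

Indeed, (8) gives $\Omega-\Omega_*\preceq\kappa(\Omega_*-A)$. Adding $\kappa(\Omega-\Omega_*)$ to both sides and multiplying by $A^{-1}$ on the left and right yields (3).

From now on we condition on $X$. The quantities $\Delta$, $v$ and $a$ are invariant under a change of time scale. We therefore measure time by the clock, so that $B(t)=t$ and $r=\lambda$.

**Step 2: the optimal variance.** Fubini's theorem gives $v=\operatorname{Var}m(0)+E\int_0^\tau G^{-1}d[m]$. Define the square-integrable martingale

$$\ell(t)=m(t)-m(0)-\int_0^tG\,(dN^*-r\,ds).$$

Since $m(t)=\int_0^tG\,dN^*+\Gamma(t)p(t)$, we have $d(\Gamma p)=-Gr\,dt+d\ell$. With $h=G/\Gamma$, this becomes

$$dp=-h\,(r-p)\,dt+\Gamma^{-1}d\ell,\qquad t<\tau. \tag{9}$$

Moreover,

$$d[m]=G^2dN^*+2G\Gamma\{p(t)-p(t-)\}\,dN^*+d[\ell].$$

Condition (C3) therefore gives

$$v-a\ \ge\ \Gamma(0)^2\operatorname{Var}p(0)+E\int_0^\tau G^{-1}d[\ell], \tag{10}$$

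with equality if $p$ does not jump at events.

**Step 3: growth of the predicted differences.** Since $p(t)=0$ when $D\le t$, we have $\Phi=Ep^2-(2-S)\bar p^2$. As $(2-S)(1+S)\ge2$,

$$\Phi\le\Psi:=Ep^2-\frac{2\bar p^2}{1+S},\qquad\text{with }\Psi(0)=\operatorname{Var}p(0).$$

Apply Itô's formula to (9) on $[0,t]$, for $t<\tau$. The stochastic integral has mean zero, because $E\sup_{s\le t}p(s)^2$ and $E[\ell](\tau)$ are finite. Thus

$$Ep(t)^2=Ep(0)^2-2\int_0^th\,E\{p(r-p)\}\,ds+E\int_0^t\Gamma^{-2}d[\ell],\qquad \bar p'=-h\,E(r-p).$$

Put $\nu=\bar p/(1+S)$ and $f=-S'$. The derivative of $2\bar p^2/(1+S)$ is $4\nu\bar p'+2\nu^2f$. Consequently,

$$\Psi(t)=\operatorname{Var}p(0)+E\int_0^t\Gamma^{-2}d[\ell]-2\int_0^t\Xi\,ds,\qquad \Xi=h\,E\{(r-p)(p-2\nu)\}+\nu^2f. \tag{11}$$

Both $r$ and $p$ vanish after death, so

$$E\{(r-p)(p-2\nu)\}=S\operatorname{Cov}(r-p,p\mid D>t)+\bar p\,\frac{1-S}{S(1+S)}\,E(r-p).$$

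Conditions (C1) and (C2) now give $\Xi\ge0$ almost everywhere. This is their only use.

**Step 4: integration over the censoring time.** We have

$$\Gamma(u)=G(u)E(\tilde C-u\mid C>u),\qquad 2\int_u^\tau\Gamma\,dt=G(u)E\{(\tilde C-u)^2\mid C>u\}.$$

Integration by parts gives

$$\int_u^\tau\Gamma^2\,d(1/G)=2\int_u^\tau\Gamma\,dt-\frac{\Gamma(u)^2}{G(u)}=\kappa(u)\frac{\Gamma(u)^2}{G(u)}. \tag{12}$$

This is the classical expression for a variance through the mean residual life; see Hall and Wellner (1981). Insert $\Phi\le\Psi$ and (11) into (7), discard the term in $\Xi$, and interchange the integrals. By (12),

$$\Delta\le\kappa(0)\Gamma(0)^2\operatorname{Var}p(0)+E\int_0^\tau\frac{\kappa(u)}{G(u)}\,d[\ell](u).$$

Together with (10), this proves (8) and Theorem 1. ∎

### Appendix B: Proof for the random effects models

We condition on $X$ throughout.

**Case (a).** The processes $I(D>t)/S(t)$ and $\{Z(t)-1\}\exp(\int_0^t\eta)$ are martingales. The first is bounded and of finite variation, and they have no common jumps. Their product is therefore a martingale. For $s\ge t$ it follows that

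$$E\{I(D>s)Z(s)\mid\mathcal F_t\}=I(D>t)\frac{S(s)}{S(t)}\Big[1+\{Z(t)-1\}e^{-\int_t^s\eta}\Big].$$

In particular, $S\alpha_1=e^{\beta^TX}\mu_0'$. With $B=\mu_0$ we obtain, among survivors,

$$r(t)=\frac{e^{\beta^TX}}{S(t)}Z(t-),\qquad p(t)=\frac{e^{\beta^TX}}{S(t)}\big[1+\pi(t)\{Z(t)-1\}\big],$$

where $\pi(t)=\Gamma(t)^{-1}\int_t^\tau e^{-\int_t^s\eta}\,G(s)\,d\mu_0(s)$ lies in $[0,1]$.

Condition (C1) holds with equality. For almost every $t$, the covariance in (C2) is a positive multiple of $\pi(1-\pi)\operatorname{Var}\{Z(t)\mid D>t\}\ge0$. At an event $Z$ does not decrease, which gives (C3).

**Case (b).** We use an elementary fact about sign changes. Suppose that $Ef_1(Z)=0$, that $f_1\le0$ below some $z_0$ and $f_1\ge0$ above it, and that $f_2$ is nondecreasing. Then

$$E\{f_1(Z)f_2(Z)\}=E\big[f_1(Z)\{f_2(Z)-f_2(z_0)\}\big]\ge0. \tag{13}$$

For a survivor with $Z=z$,

$$\Gamma(t)p(t)=z\int_t^\tau G(s)\alpha_1(s)e^{-z\int_t^s\alpha_d}ds=E\Big\{\frac{G\alpha_1}{\alpha_d}(D)\,I(D\le\tau)\Bigm|D>t,Z=z\Big\}.$$

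The first expression shows that $p(t)/z$ is nonincreasing in $z$. The second shows that $p(t)$ is nondecreasing in $z$, because its integrand is nonincreasing in $D$ and $D$ decreases stochastically with $z$.

The rate $r(t)$ is proportional to $z$, and for $B=\mu_0$ it has the same mean among survivors as $p(t)$. Thus $r-p$ either vanishes almost surely or changes sign once, from negative to positive. Inequality (13) gives (C2). Condition (C1) holds with equality, as does (C3), since $p$ jumps only at death.

**Case (c).** Again (C3) holds with equality, so it suffices to show that $\Xi\ge0$ in (11). Measure time by $B=\int\alpha_1dt$, and let $d(t)$ be the death hazard on this scale. By assumption, $d$ is nonincreasing and $h=G/\Gamma$ is nondecreasing.

Among survivors, $r=Z$ and $p=Z\varepsilon$, where

$$\varepsilon(t)=\frac1{\Gamma(t)}\int_t^\tau G(s)\exp\Big\{-\int_t^sd(u)\,du\Big\}ds\le1 .$$

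Let $U$ have density $G(t+s)/\Gamma(t)$ on $[0,\tau-t]$. Its hazard is $h(t+s)\ge h(t)$, so it is stochastically smaller than an exponential variable with rate $h(t)$. Since $d$ is nonincreasing,

$$\varepsilon(t)\ge E_U\,e^{-d(t)U}\ge\frac{h(t)}{h(t)+d(t)} .$$

Therefore $\delta=h(1/\varepsilon-1)$ satisfies $0\le\delta\le d$, and $h(r-p)=\delta p$. Using $f(t)=E\{I(D>t)d(t)\}$ and completing the square gives

$$\Xi(t)=E\Big[I(D>t)\big\{\delta\,(p-\nu)^2+(d-\delta)\,\nu^2\big\}\Big]\ge0 .$$

This proves Theorem 2. ∎

### Appendix C: Sharpness and the trial setting

**Proof of (5) and Theorem 3.** In the model of Section 3.2, $(X-\bar x)^2=1$ and $\bar H\equiv0$, and equality holds in both (7) and (10). The process $p(t)=ZI(D>t)/S(t)$ is a martingale with $\bar p=1$ and $Ep^2=(1+\theta)/S$. Hence

$$\Phi=\{\theta+(1-S)^2\}/S,\qquad dE[\ell]=(1+\theta)\Gamma^2\,d(1/S),$$

which proves (5).

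Now take $\theta=0$. Among survivors, $E\{H(t)\mid\mathcal F_t\}=X\Gamma(t)\{1/S(t)-1\}$, so regression on $X$ attains $\Omega_*$. Let $S$ equal one up to $u$, decrease linearly to $s\in(0,1)$ on $[u,u+\epsilon]$, and then remain constant. By (5) and (12), as $\epsilon\to0$,

$$\frac{\Omega-\Omega_*}{\Omega_*-A}\longrightarrow\frac{(1-s)^2/s}{1/s-1}\,\kappa(u)=(1-s)\kappa(u).$$

This limit can be made arbitrarily close to $\kappa$.

Replacing $\mu_0$ by $c\mu_0$ multiplies $A$ by $c$ and both expressions in (5) by $c^2$. We can therefore arrange that $\Omega/A=\rho$ without changing the ratio above. The relative gain $(\Omega-\Omega_*)/\Omega$ then tends to (4). ∎

**Proof of the Corollary.** Let $U\ge0$, and let $\psi$ be nonnegative, nondecreasing and concave. Then $\psi(U)$ has no larger coefficient of variation than $U$. To see this, rescale so that the means agree and apply (13) with $f_1(u)=u-\psi(u)$ and $f_2(u)=u+\psi(u)$. This is a standard comparison in reliability theory (Barlow and Proschan, 1975).

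Given $C>u$, the variable $B(\tilde C)-B(u)$ is such a function of $C-u$. In part 1, $C-u$ is a nonnegative constant plus a multiple of a Beta$(1,k)$ variable. Hence $\kappa\le k/(k+2)$. In part 2, the cumulative censoring hazard is convex, so $\tilde C-u$ is a nonnegative, nondecreasing, concave function of a unit exponential variable. Hence $\kappa\le1$.

The censoring hazard is nondecreasing in both parts, so

$$\frac{\Gamma(t)}{G(t)}=\int_0^{\tau-t}\frac{G(t+s)}{G(t)}\,b(t+s)\,ds$$

is nonincreasing.

For sharpness, take a mixed Poisson process with linear mean, for which $\Omega-\Omega_*=\kappa(0)(\Omega_*-A)$. If $t_e=t_a$ and $\tau\uparrow t_e$, then $\kappa(0)\to k/(k+2)$. For exponential censoring with $\tau\to\infty$, $\kappa(0)\to1$. ∎

### Appendix D: Stationary processes and counterexamples

**Proof of Theorem 4.** The constant $\kappa_s$ is finite. Indeed, the defining ratio has a finite limit at zero, $|\chi|<1$ elsewhere, and $\limsup_{|\omega|\to\infty}|\chi(\omega)|\le G(\tau)<1$.

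Without deaths, the bracket in the Ghosh–Lin influence function equals $(X-\bar x)M(\tilde C)$. By (2), it suffices to prove that, given $X$,

$$EM(\tilde C)^2\le(1+\kappa_s)\operatorname{Var}\int_0^\tau G\,dN^*. \tag{14}$$

Put $K_\omega(t)=\int_0^te^{i\omega s}ds$. A second-order stationary point process has a nonnegative spectral measure $Q$, its Bartlett spectrum, such that

$$\operatorname{Cov}\{N^*(s),N^*(t)\}=\int K_\omega(s)\overline{K_\omega(t)}\,Q(d\omega)$$

(Daley and Vere-Jones, 2003, Section 8.2). Since $\int_0^\tau G\,dN^*=\int N^*(t)\,P(\tilde C\in dt)$, we obtain

$$EM(\tilde C)^2=\int E|K_\omega(\tilde C)|^2\,Q(d\omega),\qquad \operatorname{Var}\int_0^\tau G\,dN^*=\int|EK_\omega(\tilde C)|^2\,Q(d\omega).$$

For $\omega\ne0$, the ratio of the integrands is $1+(1-|\chi|^2)/|1-\chi|^2\le1+\kappa_s$. The same bound holds at zero by continuity. This proves (14).

For sharpness, take $X$ as in Section 3.2 and $\lambda(t)=c\{1+\cos(\omega t+\Theta)\}$, where $\Theta$ is uniform on $[0,2\pi]$ and $\mathcal F_0$-measurable. Then

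$$\Omega=cE\tilde C+\tfrac12c^2E|K_\omega(\tilde C)|^2,\qquad \Omega_*=cE\tilde C+\tfrac12c^2|EK_\omega(\tilde C)|^2 .$$

Let $c\to\infty$ and take the supremum over $\omega$. ∎

**No ceiling without conditions.** Keep the same $X$, with no deaths. Let $\lambda(t)=c\{1+\xi(t-t_0)/\tau\}$, where $\xi=\pm1$ is symmetric and $\mathcal F_0$-measurable, and $t_0$ solves $\int_0^\tau(t-t_0)G(t)\,dt=0$. Then $\int G\lambda\,dt$ is constant, so $\Omega_*=cE\tilde C$. However,

$$\Omega=cE\tilde C+c^2\tau^{-2}E\{(\tilde C^2/2-t_0\tilde C)^2\}.$$

The last expectation is positive, because the law of $\tilde C$ has a continuous component. Hence $\Omega_*/\Omega\to0$ as $c\to\infty$.

**Foreseeable deaths.** Keep the same $X$, take $\alpha_1=1$, and choose $u\in(0,\tau)$ with $G(u)>G(\tau)$. Consider two equally likely types, known at time zero. The first has rate $z_1$ and dies uniformly on $[u,u+\epsilon]$. The second has rate $z_2$ and survives. Choose the rates so that $z_1\int_0^uG\,dt=z_2\int_0^\tau G\,dt$.

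Equality holds in (10), and $m(0)+\ell(\tau)=\int_0^\tau G\lambda\,dt$. Therefore

$$\Omega_*-A\le\frac{\operatorname{Var}\big(\int_0^\tau G\lambda\,dt\big)}{G(\tau)}\longrightarrow0\qquad\text{as }\epsilon\to0 .$$

After $u+\epsilon$ we have $\Phi=z_2^2/8$, so $\Omega-\Omega_*$ stays bounded away from zero by (7). Thus no finite constant can replace $\kappa$ in Case (c) if the death hazard is unrestricted.
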